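\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,enumitem}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Logistic bandits without a warm-up or a norm bound:\\ the optimal burn-in exponent is $\sqrt3/2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

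\begin{document}
\maketitle

\begin{abstract}
We determine the exponent of the additive burn-in term in logistic bandit regret when nothing is known in advance about the parameter $\theta_\star$. Let $\kappa\asymp e^{\norm{\theta_\star}}$ be the usual inverse-variance constant. A one-pass algorithm, with no warm-up and no bound on $\norm{\theta_\star}$, attains the variance-sensitive regret $\tilde O(d\sqrt{\nu_\star n}+d^2\kappa^{\sqrt3/2})$. No algorithm with a $\sqrt n$ leading term has a smaller exponent, whatever polynomial in $d$ it is allowed. We also find the entire trade-off between the exponents of $n$ and $\kappa$, which consists of an arc of a circle and an arc of a hyperbola.
\end{abstract}

\section{Introduction}

In a logistic bandit, an arm that almost never pays out yields almost no information. Regret bounds record this through a constant $\kappa$, which is exponential in the norm of the parameter. At first, $\kappa$ multiplied the leading term \citep{filippi2010}. Later work confined it to an additive \emph{burn-in} term, giving bounds of the form $d\sqrt{\nu_\star n}+d^2\kappa$, where $\nu_\star$ is the reward variance of the best arm \citep{faury2020,abeille2021,lee2024,akhavan2025}. Such bounds are now available with cheap online updates \citep{faury2022,zhang2025}.

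The leading term is optimal, but the burn-in is less well understood. It can be much smaller on favourable arm sets \citep{abeille2021,mason2022}, and some exponential dependence is unavoidable in general \citep{dong2019}; see also the eluder dimension lower bound of \citet{bakhtiari2025}. \citet{kim2026} list its correct scaling as open.

Our starting point is the variance-sensitive analysis of Thompson sampling by \citet{perneczky2026}. Their burn-in is an explicit warm-up of roughly $d^3\kappa$ rounds, scheduled from a known bound on the parameter norm. They ask whether the warm-up can be dropped while the algorithm remains streaming. Behind this lies a question about every algorithm: what does it cost to start with no information at all? The warm-up-free methods above do not answer it, since they still take a norm bound as input. That is a substantial piece of prior knowledge: overestimating the norm by a factor of two squares the corresponding $\kappa$, and underestimating it voids the guarantee.

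We show that the cost is $\kappa^{\sqrt3/2}$, with $\kappa$ evaluated at the true, unknown norm. The upper bound is attained by a streaming optimistic algorithm, against adaptively chosen arm sets. Its dependence on $\kappa$ is polynomially better than in the general bounds above, even though those are given the norm. If our algorithm is given the norm too, the exponent falls to $1/2$, which is again optimal. The price of not knowing the norm is therefore exponential in that norm. In linear bandits it is only polynomial \citep{gales2022}; the present situation is closer to that of adapting to unknown smoothness \citep{locatelli2018,hadiji2019}.

To see where the exponent comes from, place the arms on a cone of half-angle $\phi$, as in \citet{dong2019}, and suppose that typical arms have log-odds $-W$. A parameter of norm $W/\cos\phi$ can arrange this. One of norm about $W/(\sin\phi\cos\phi)$ can, in addition, hide a good arm in the cone. Telling the two apart takes $e^W$ pulls. The learner must either charge these pulls to the burn-in of the smaller parameter, or wait until $\sqrt n\approx e^W$ and lose $e^{2W}$ under the larger one. The exponent is thus at least $\min\{\cos\phi,\sin2\phi\}$, which equals $\sqrt3/2$ at $\phi=\pi/6$. Most of our work goes into showing that no sequence of arm sets is worse, and that a few running averages of past arms suffice to match this bound.

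\section{Problem setting}

\paragraph{Reward model.} The Bernoulli family has mean and variance functions
\[
\mu(u)=\frac1{1+e^{-u}},\qquad \nu(u)=\mu'(u)=\mu(u)(1-\mu(u))=\mu(u)^2e^{-u}.
\]
Since $|\nu'|\le\nu$, we have the self-concordance bound
\begin{equation}\label{eq:sc}
\nu(v)\le e^{|v-u|}\nu(u),\qquad u,v\in\R.
\end{equation}

\paragraph{Bandit environment.} The unknown parameter $\theta_\star$ is an arbitrary vector in $\R^d$. In round $t=1,\dots,n$, the learner receives a nonempty compact subset $\cX_t$ of the Euclidean unit ball, which may depend on $\theta_\star$ and on the past. It picks $X_t\in\cX_t$ and observes $Y_t\sim\mathrm{Bernoulli}(\mu(u_t))$. Here and below,
\[
u_t=\ip{X_t}{\theta_\star},\qquad m_t=\max_{x\in\cX_t}\ip{x}{\theta_\star},\qquad
R_n=\sum_{t=1}^n\bigl(\mu(m_t)-\mu(u_t)\bigr).
\]
We write $\E_{t-1}$ for expectation given everything that precedes $Y_t$, including $X_t$, and $\lesssim$ for an inequality up to a universal constant.

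\paragraph{Problem-specific quantities.} Let
\[
b=\norm{\theta_\star},\qquad \kappa=\sup_{|u|\le b}\frac1{\nu(u)}\in[e^b,4e^b],\qquad \nu_\star=\max_{t\le n}\nu(m_t).
\]
None of these is known to the learner. For a fixed arm set, $\nu_\star$ is the variance of the best arm.

Call a pair of exponents $(\gamma,\alpha)$ \emph{attainable} if there are constants $C,p$ with the following property. For every $d$, every $n$ and every fixed finite arm set, some learner satisfies
\begin{equation}\label{eq:attain}
\E R_n\le C\bigl(d(1+b)\log(en)\bigr)^p\,\bigl(n^\gamma+\kappa^\alpha\bigr)\qquad\text{for all }\theta_\star\in\R^d.
\end{equation}
The boundary of the attainable region will be the curve
\[
\alpha_\star(\gamma)=
\begin{cases}
\sqrt{1-\gamma^2},&1/2\le\gamma\le1/\sqrt2,\\
1/(2\gamma),&1/\sqrt2\le\gamma\le1.
\end{cases}
\]

\section{Algorithm and main results}

\paragraph{Parameters and state.} The algorithm takes the horizon $n$, a level $\delta\in(0,1)$ and an integer working radius $B\ge1$, which will be set from $n$, $d$ and $\delta$. Put
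\[
\ell=\log(7Bn/\delta),\qquad \beta=B\sqrt{170\,d\ell},\qquad h_W=\lceil200\,Bd\ell\beta^2e^W\rceil .
\]
The algorithm keeps an estimate and a matrix, initially $\hat\theta_0=0$ and $H_0=I$. For each \emph{level} $j\in\{-B,\dots,B\}$ it keeps a counter $c_j$, and for each level $j$ and \emph{depth} $W\in\{1,\dots,B+1\}$ it keeps a vector $y_{j,W}$. These all start at zero. The pair $(j,W)$ is \emph{active} once $c_j\ge h_W$. An active pair defines the cap
\[
C_{j,W}(x)=\max\bigl\{\ip{x}{\theta}:\norm\theta\le B,\ \ip{y_{j,W}}{\theta}\le-W\bigr\},
\]
which we set to $-B$ if the constraints are infeasible.

\paragraph{Algorithm.} Round $t$ has three steps.
\begin{enumerate}
\item \emph{Selection.} Play $X_t\in\argmax_{x\in\cX_t}U_t(x)$, where
\[
U_t(x)=\min\Bigl\{B,\ \ip{x}{\hat\theta_{t-1}}+\beta\norm{x}_{H_{t-1}^{-1}},\ \min_{(j,W)\text{ active}}C_{j,W}(x)\Bigr\}\in[-B,B].
\]
The level of the round is $j_t=\lfloor U_t(X_t)\rfloor$. With $s_t=\norm{X_t}_{H_{t-1}^{-1}}$, the round is \emph{narrow} if $\beta s_t\le1$ and \emph{wide} otherwise. A wide round with $Y_t=0$ is a \emph{miss}.

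\item \emph{Estimation.} With $g_t=\mu(\ip{X_t}{\hat\theta_{t-1}})-Y_t$, set
\[
H_t=H_{t-1}+g_t^2X_tX_t\tran,\qquad
\hat\theta_t=\argmin_{\norm\theta\le B}\norm{\theta-\hat\theta_{t-1}+5Bg_tH_t^{-1}X_t}_{H_t}.
\]

\item \emph{Averaging.} If the round is a miss, let $j=j_t$, increase $c_j$ by one, and then, for every depth $W$, set
\[
y_{j,W}\leftarrow y_{j,W}+\frac{X_t-y_{j,W}}{c_j\wedge h_W}.
\]
\end{enumerate}
Each observation is used once. The state consists of $O(d^2+dB^2)$ numbers. A cap is the maximum of a linear function over a ball cut by one half-space, so $U_t(x)$ can be evaluated in $O(d^2+dB^2)$ operations.

\paragraph{Main results.} The first theorem places no restriction on $\theta_\star$.

\begin{theorem}[Regret without a norm bound]\label{thm:upper}
Fix $\gamma\in[1/2,1)$, and let $\alpha=\alpha_\star(\gamma)$ and $L=\log(en/\delta)$. Run the algorithm with
\[
B=\Bigl\lceil\frac1\alpha\log\Bigl(e+\frac{n}{d^2L^{12}}\Bigr)\Bigr\rceil .
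\]
For every $\theta_\star\in\R^d$, with probability at least $1-\delta$,
\[
R_n\lesssim L^2\sqrt{\nu_\star}\,d^{2-2\gamma}n^\gamma+L^{12}d^2\kappa^{\alpha}.
\]
In particular, $\gamma=1/2$ gives
\[
R_n\lesssim L^2d\sqrt{\nu_\star n}+L^{12}d^2\kappa^{\sqrt3/2}.
\]
\end{theorem}

\begin{theorem}[Optimal exponents]\label{thm:frontier}
Let $\gamma\in[1/2,1)$ and $\alpha\ge0$. The pair $(\gamma,\alpha)$ is attainable if and only if $\alpha\ge\alpha_\star(\gamma)$.
\end{theorem}

For comparison, the same arguments settle the exponent when a norm bound is available.

\begin{proposition}[Known norm bound]\label{prop:known}
If the algorithm is run with $B\ge b$, then with probability at least $1-\delta$,
\[
R_n\lesssim Bd\ell\Bigl(\sum_{t=1}^n\nu(m_t)\Bigr)^{1/2}+B^6d^2\ell^2e^{B/2}.
\]
Conversely, for every $B\ge8$ there are a finite arm set in dimension $O(B^2)$ and a horizon $n\asymp e^{B/2}$ at which every learner has $\E R_n\ge n/8$ for some $\theta_\star$ of norm at most $B$.
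\end{proposition}

\begin{remark}[Why no warm-up is needed]
\citet{perneczky2026} weight their design matrix by fitted variances, which are reliable only once the estimate is accurate. We weight by squared residuals, and $\E_{t-1}g_t^2\ge\nu(u_t)$ however poor the estimate is. Step~2 is the online Newton step of \citet{hazan2007}, a variant of which was used for generalised linear bandits by \citet{jun2017}. Its analysis here uses exp-concavity in expectation, in the spirit of \citet{wintenberger2024}. Steps~1 and~2 without the caps already give a burn-in of order $d^2\kappa$ when $b\le B$. The smaller exponent comes from Step~3.
\end{remark}

\begin{remark}[Scope]
Optimality refers to the exponents of $n$ and $\kappa$, in the worst case over arm sets and dimensions. We do not claim that the polynomial and logarithmic factors are sharp. Restarting at powers of two removes the need to know $n$, at a further logarithmic cost. The results are specific to the logistic model, and they do not decide whether the Thompson sampling algorithm of \citet{perneczky2026} needs its warm-up.
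\end{remark}

\section{Proofs of main results}

We first analyse the algorithm at a fixed radius, and assume $b\le B$ up to and including Proposition~\ref{prop:radius}. Let $T_j$ be the set of wide rounds of level $j$, and let $N_j$ be the number of misses in $T_j$. All the concentration we need is collected in the following lemma, proved in Appendix~\ref{app:conc}.

\begin{lemma}[Good event]\label{lem:good}
There is an event $\cE$ of probability at least $1-\delta$ on which:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\hat\theta_t-\theta_\star}_{H_t}\le\beta$ for $0\le t\le n$;
\item $\sum_{t=1}^n\nu(u_t)s_t^2\le6d\ell$;
\item for every depth $W$, at most $49d\ell\beta^2e^W$ misses have $u_t>-W-1$;
\item for every level $j$, $\sum_{t\in T_j}(1-\mu(u_t))\le2N_j+2\ell$.
\end{enumerate}
\end{lemma}

By (c), a long enough average of missed arms has very negative log-odds, although the learner may be unable to certify this for any one of them. This is what justifies the caps.

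\begin{lemma}[Optimism]\label{lem:optimism}
On $\cE$, every active pair satisfies $\ip{y_{j,W}}{\theta_\star}\le-W$ at all times. Consequently, $U_t(X_t)\ge m_t$ for every $t$.
\end{lemma}

\begin{proof}
When $(j,W)$ becomes active, $y_{j,W}$ is the plain average of the arms of $h_W$ misses. Each later update gives weight $1/h_W$ to a new miss and shrinks the older weights. Hence $y_{j,W}$ remains a convex combination in which no miss has weight above $1/h_W$. By Lemma~\ref{lem:good}(c), $u_t\le B$ and $B+W+1\le4B$,
\[
\ip{y_{j,W}}{\theta_\star}\le-W-1+(B+W+1)\frac{49d\ell\beta^2e^W}{h_W}\le-W.
\]
Thus $\theta_\star$ is feasible in every active cap. Together with Lemma~\ref{lem:good}(a), this gives $U_t(x)\ge\ip{x}{\theta_\star}$ for every $x\in\cX_t$.
\end{proof}

The narrow rounds are handled by the usual self-concordance argument.

\begin{lemma}[Narrow rounds]\label{lem:narrow}
On $\cE$,
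\[
\sum_{t\textup{ narrow}}\bigl(\mu(m_t)-\mu(u_t)\bigr)\lesssim Bd\ell\Bigl(\sum_{t=1}^n\nu(m_t)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
In a narrow round, Lemmas~\ref{lem:good}(a) and~\ref{lem:optimism} give $m_t-u_t\le2\beta s_t\le2$. For $v\in[u_t,m_t]$, apply \eqref{eq:sc} from both endpoints and take the geometric mean to get $\nu(v)\le e\sqrt{\nu(u_t)\nu(m_t)}$. Therefore
\[
\mu(m_t)-\mu(u_t)\le2e\beta\sqrt{\nu(m_t)}\,\sqrt{\nu(u_t)}\,s_t .
\]
Now sum, and use Cauchy--Schwarz and Lemma~\ref{lem:good}(b).
\end{proof}

The wide rounds require a geometric fact involving both the true norm $b$ and the working radius $B$. It says that an arm with a high cap must point away from the corresponding average.

\begin{lemma}[Two-radius inequality]\label{lem:geometry}
Let $\gamma\in[1/2,1]$, $\alpha=\alpha_\star(\gamma)$ and $D=B\vee(b/\gamma)$. Let $W>0$ satisfy $W\ge\alpha b$. Suppose that $x,y$ lie in the unit ball, that $\norm\theta\le B$, and that
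\[
\ip{y}{\theta_\star}\le-W,\qquad \ip{y}{\theta}\le-W,\qquad \ip{y}{x-y}\ge-\frac1{2B^2}.
\]
Then $\ip{x}{\theta}\le2\alpha\gamma D-2W+1$.
\end{lemma}

\begin{proof}
Let $r=\norm y$. The first hypothesis gives $W\le rb$, so
\[
r\ge\alpha\ge\tfrac12\qquad\text{and}\qquad W/r\le b\le\gamma D.
\]
We may therefore define $\phi,\psi\in[0,\pi/2]$ by $\cos\phi=r$ and $\cos\psi=W/(rD)$. These satisfy
\begin{equation}\label{eq:angles}
\cos\phi\ge\alpha,\qquad\cos\psi\le\gamma,\qquad W=D\cos\phi\cos\psi.
\end{equation}
Let $a=y/r$, and use the subscript $\perp$ for components orthogonal to $a$.

We claim that there is a vector $x'$ with
\[
\ip{x'}{a}\ge\cos\phi,\qquad\norm{x'_\perp}\le\sin\phi,\qquad\norm{x-x'}\le1/B.
\]
Put $q=\ip{x}{a}$. If $q\ge r$, take $x'=x$. Otherwise, the third hypothesis reads $r(r-q)\le1/(2B^2)$, which implies $q\ge r-1\ge-r$. Take $x'=ra+x'_\perp$, where $x'_\perp$ is the projection of $x_\perp$ onto the ball of radius $\sin\phi$. Since $\norm{x_\perp}^2\le1-q^2$,
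\[
\norm{x_\perp-x'_\perp}^2\le\bigl(\norm{x_\perp}^2-\sin^2\phi\bigr)_+\le r^2-q^2.
\]
Hence $\norm{x-x'}^2\le(r-q)^2+r^2-q^2=2r(r-q)\le1/B^2$, as claimed.

The second hypothesis gives $\ip{a}{\theta}\le-D\cos\psi$. As $\norm\theta\le D$, it follows that $\norm{\theta_\perp}\le D\sin\psi$. Thus
\[
\ip{x}{\theta}-1\le\ip{x'}{\theta}\le-D\cos\phi\cos\psi+D\sin\phi\sin\psi=D\cos(\psi-\phi)-2W.
\]
It remains to check that $\cos(\psi-\phi)\le2\alpha\gamma$. If $\gamma\ge1/\sqrt2$, then $2\alpha\gamma=1$ and there is nothing to prove. Otherwise $\alpha^2+\gamma^2=1$ and $\gamma\le\alpha$, so \eqref{eq:angles} gives $\psi\ge\arccos\gamma\ge\arccos\alpha\ge\phi$. Therefore
\[
\cos(\psi-\phi)\le\cos(\arccos\gamma-\arccos\alpha)=2\alpha\gamma.\qedhere
\]
\end{proof}

Averaging in an arm that points away from $y$ makes $y$ shorter. This lets us count misses by the potential argument familiar from the perceptron and from minimum-norm-point iterations \citep{novikoff1962,gilbert1966}.

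\begin{lemma}[Number of misses]\label{lem:misses}
Let $\gamma,\alpha,D$ be as in Lemma~\ref{lem:geometry}. On $\cE$, for every level $j$,
\[
N_j\lesssim B^5d^2\ell^2\bigl(e^{\alpha b}+e^{\alpha\gamma D-j/2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $W=\lceil\max\{1,\ \alpha b,\ \alpha\gamma D-j/2+1\}\rceil$. Since $h_W\lesssim B^3d^2\ell^2e^W$, it suffices to show that $N_j\le3B^2h_W$.

The pair $(j,B+1)$ never becomes active, by Lemma~\ref{lem:optimism} and $b\le B$. So if $W\ge B+1$, then $N_j<h_{B+1}\le h_W$.

Suppose now that $W\le B$. Consider a miss $t\in T_j$ after the first $h_W$, and let $y$ be the value of $y_{j,W}$ at the start of round $t$. The pair is active, so $C_{j,W}(X_t)\ge U_t(X_t)\ge j$. By Lemma~\ref{lem:optimism}, $\ip{y}{\theta_\star}\le-W$; in particular, the constraints in the cap are feasible. Thus some $\theta$ with $\norm\theta\le B$ and $\ip{y}{\theta}\le-W$ has
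\[
\ip{X_t}{\theta}\ge j>2\alpha\gamma D-2W+1.
\]
Lemma~\ref{lem:geometry} now forces $\ip{y}{X_t-y}<-1/(2B^2)$. Since $h_W\ge8B^2$, the updated vector satisfies
\[
\Bigl\lVert y+\frac{X_t-y}{h_W}\Bigr\rVert^2
\le\norm y^2-\frac1{B^2h_W}+\frac4{h_W^2}
\le\norm y^2-\frac1{2B^2h_W}.
\]
The quantity $\norm{y_{j,W}}^2$ lies in $[0,1]$ and changes only at misses of level $j$. There are therefore at most $2B^2h_W$ such updates, and $N_j\le h_W+2B^2h_W$.
\end{proof}

The depth used in this proof depends on the unknown $b$, which is why the algorithm maintains all depths at once.

\begin{proposition}[Regret at a fixed radius]\label{prop:radius}
Suppose that $b\le B$. On $\cE$, for every $\gamma\in[1/2,1]$ and with $\alpha=\alpha_\star(\gamma)$,
\[
R_n\lesssim Bd\ell\Bigl(\sum_{t=1}^n\nu(m_t)\Bigr)^{1/2}+B^6d^2\ell^2\bigl(e^{\alpha b}+\sqrt{\nu_\star}\,e^{\alpha\gamma B}\bigr).
\]
\end{proposition}

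\begin{proof}
Lemma~\ref{lem:narrow} covers the narrow rounds. Fix a level $j$ with $T_j\ne\emptyset$ and let $m=\max_{t\in T_j}m_t$. For $t\in T_j$,
\[
\mu(m_t)-\mu(u_t)\le\mu(m)\bigl(1-\mu(u_t)\bigr).
\]
By Lemmas~\ref{lem:good}(d) and~\ref{lem:misses}, the regret over $T_j$ is at most
\[
\mu(m)(2N_j+2\ell)\lesssim B^5d^2\ell^2\bigl(e^{\alpha b}+\mu(m)e^{-j/2}e^{\alpha\gamma D}\bigr).
\]
Optimism gives $m<j+1$, and hence
\[
\mu(m)e^{-j/2}\le\sqrt e\,\mu(m)e^{-m/2}=\sqrt{e\,\nu(m)}\le\sqrt{e\,\nu_\star}.
\]
Finally, $e^{\alpha\gamma D}\le e^{\alpha\gamma B}+e^{\alpha b}$ and $\nu_\star\le1$. Summing over the $2B+1$ levels completes the proof.
\end{proof}

We turn to the lower bounds. They use the cone geometry of \citet[Appendix~D.3]{dong2019}, to which we add a safe arm and a second parameter of smaller norm that hides nothing.

\begin{proposition}[Searching a cone]\label{prop:cone}
Let $W\ge3$ and $\phi\in(0,\pi/2)$. In dimension $d=1+\lceil(W+1)^2\rceil$, there are a finite arm set, a parameter $\theta_0$ and a finite set of parameters $\Theta_1$, with
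\[
\norm{\theta_0}=\frac W{\cos\phi},\qquad \max_{\theta\in\Theta_1}\norm\theta\le\frac{W+1}{\sin\phi\cos\phi},
\]
such that the following hold for every learner.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\ge e^W$, then $\E_{\theta_0}R_n\ge e^W/250$ or $\max_{\theta\in\Theta_1}\E_\theta R_n\ge n/15$.
\item If $n=\lfloor e^W/20\rfloor$, then $\max_{\theta\in\Theta_1}\E_\theta R_n\ge n/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k=d-1$ and $Q=\{\pm k^{-1/2}\}^k$. The arms are the origin and the \emph{cone arms} $x_z=(\cos\phi,\,z\sin\phi)$ for $z\in Q$. Set
\[
\theta_0=\Bigl(-\frac W{\cos\phi},\,0\Bigr),\qquad
\theta_v=\Bigl(-\frac W{\cos\phi},\,\frac{W+1}{\sin\phi}\,v\Bigr),\qquad
\Theta_1=\{\theta_v:v\in Q\}.
\]
The norm bounds are immediate. We have $\ip{x_z}{\theta_0}=-W$ and $\ip{x_z}{\theta_v}=-W+(W+1)\ip zv$. Under $\theta_0$, each pull of a cone arm incurs regret $1/2-\mu(-W)\ge1/5$. Under $\theta_v$, each pull of the origin incurs regret $\mu(1)-1/2\ge0.23$. For uniform $v\in Q$ and fixed $z$,
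\begin{equation}\label{eq:hit}
\E\,\mu(\ip{x_z}{\theta_v})\le e^{-W}\cosh\Bigl(\frac{W+1}k\Bigr)^k\le e^{-W}e^{(W+1)^2/(2k)}\le2e^{-W}.
\end{equation}

Take the following to be independent: the learner's internal randomness; a sequence of fair coins, giving the rewards of successive pulls of the origin; a uniform $v\in Q$; and variables $\omega_1,\omega_2,\dots$, uniform on $[0,1]$. In the run with parameter $\theta$, if the $i$th cone pull is of arm $x$, it returns one exactly when $\omega_i\le\mu(\ip x\theta)$. In the \emph{reference run}, every cone pull returns zero. Let $x_{z_1},x_{z_2},\dots$ be the cone arms pulled in the reference run. They are independent of $v$ and of the $\omega_i$.

Let $N=\lfloor e^W/20\rfloor$, and let $G_\theta$ be the event that $\omega_i>\mu(\ip{x_{z_i}}\theta)$ for every $i\le N$ for which $z_i$ exists. On $G_\theta$, the run with parameter $\theta$ agrees with the reference run until the reward of cone pull $N+1$ is revealed, and throughout if there is no such pull. By a union bound, $\mu(-W)\le e^{-W}$ and \eqref{eq:hit}, each of $G_{\theta_0}$ and $G_{\theta_v}$ has probability at least $1-2Ne^{-W}\ge9/10$.

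For (i), suppose first that the reference run makes more than $N$ cone pulls with probability at least $1/2$. Then the run with $\theta_0$ does so with probability at least $2/5$, and
\[
\E_{\theta_0}R_n\ge\frac25\cdot\frac{e^W}{20}\cdot\frac15=\frac{e^W}{250}.
\]
Otherwise, with probability at least $2/5$, the run with $\theta_v$ pulls the origin at least $n-N\ge0.95n$ times. Its expected regret, averaged over $v$, is then at least $0.4\cdot0.95\cdot0.23\,n\ge n/15$.

For (ii), we have $n=N$, so the run with $\theta_v$ equals the reference run on $G_{\theta_v}$. Its expected total reward is therefore at most $n/2+n/10$. Its expected regret, averaged over $v$, is at least $(\mu(1)-0.6)n\ge n/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $b>B$, the choice of $B$ gives $n\le d^2L^{12}e^{\alpha b}$, and the claim follows from $R_n\le n$. If $b\le B$, we apply Proposition~\ref{prop:radius}. We have $B\lesssim L$ and $\ell\lesssim L$, and since $\gamma\ge1/2$,
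\[
e^{\alpha\gamma B}\lesssim1+L^{-6}(n/d^2)^\gamma .
\]
Hence, on $\cE$,
\[
R_n\lesssim L^2d\sqrt{\nu_\star n}+L^8d^2e^{\alpha b}+L^2\sqrt{\nu_\star}\,d^{2-2\gamma}n^\gamma .
\]
To finish, use $e^b\le\kappa$ and $d\sqrt n\le d^2+d^{2-2\gamma}n^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Write $\alpha_\star=\alpha_\star(\gamma)$. If $\alpha\ge\alpha_\star$, then Theorem~\ref{thm:upper} with $\delta=1/(2n)$ gives \eqref{eq:attain}.

Suppose instead that $\alpha<\alpha_\star$ and that $(\gamma,\alpha)$ is attainable. Let $\phi=\arcsin(\gamma\wedge2^{-1/2})$. On both branches of the curve,
\[
\cos\phi\ge\alpha_\star\qquad\text{and}\qquad\sin\phi\cos\phi=\gamma\alpha_\star .
\]
Choose $\rho$ with $\gamma\vee(\alpha/\alpha_\star)<\rho<1$. Take the construction of Proposition~\ref{prop:cone} with $n=\lceil e^{\rho W/\gamma}\rceil\ge e^W$, and let $W\to\infty$. The prefactor in \eqref{eq:attain} is then at most polynomial in $W$, for $\theta_0$ and for every $\theta\in\Theta_1$. Since $\norm{\theta_0}\le W/\alpha_\star$,
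\[
\E_{\theta_0}R_n\le W^{O(1)}\bigl(e^{\rho W}+e^{(\alpha/\alpha_\star)W}\bigr)=o(e^W).
\]
Since each $\theta\in\Theta_1$ has norm at most $(W+1)/(\gamma\alpha_\star)$,
\[
\max_{\theta\in\Theta_1}\E_\theta R_n\le W^{O(1)}\bigl(n^\gamma+e^{(\alpha/\alpha_\star)W/\gamma}\bigr)=o(n).
\]
For large $W$, these two bounds contradict Proposition~\ref{prop:cone}(i).
\end{proof}

The norms in this proof differ by a factor of at most $2+o(1)$. The lower bound therefore persists even if the learner is told $\norm{\theta_\star}$ to within a factor of three.

\begin{proof}[Proof of Proposition~\ref{prop:known}]
The upper bound is Proposition~\ref{prop:radius} with $\gamma=1$ and $\alpha=1/2$. The lower bound is Proposition~\ref{prop:cone}(ii) with $\phi=\pi/4$ and $W=B/2-1$.
\end{proof}

\appendix

\section{Concentration}\label{app:conc}

Throughout this appendix, $b\le B$. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Also, $|g_t|\le1$ implies $\operatorname{tr}H_n\le d+n$, and so
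\begin{equation}\label{eq:logdet}
\log\det H_n\le d\log(1+n/d)\le d\ell .
\end{equation}

\begin{lemma}[Confidence ellipsoid]\label{lem:ellipsoid}
With probability at least $1-e^{-\ell}$, we have $\norm{\hat\theta_t-\theta_\star}_{H_t}\le\beta$ for all $0\le t\le n$.
\end{lemma}

\begin{proof}
Define
\[
\epsilon_t=\ip{X_t}{\hat\theta_{t-1}-\theta_\star},\qquad
\Delta_t=\mu(u_t+\epsilon_t)-\mu(u_t),\qquad
\xi_t=g_t\epsilon_t,\qquad
Z_t=\xi_t^2-10B\xi_t .
\]
Projection onto the ball of radius $B$ does not increase the $H_t$-distance to $\theta_\star$. Expanding the square and using the update of $H_t$,
\begin{equation}\label{eq:ons}
\norm{\hat\theta_t-\theta_\star}_{H_t}^2\le\norm{\hat\theta_{t-1}-\theta_\star}_{H_{t-1}}^2+Z_t+25B^2g_t^2\norm{X_t}_{H_t^{-1}}^2 .
\end{equation}
By the matrix determinant lemma,
\[
g_t^2\norm{X_t}_{H_t^{-1}}^2=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}},
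\]
so the last terms in \eqref{eq:ons} sum to at most $25B^2d\ell$, by \eqref{eq:logdet}.

It remains to control the sum of the $Z_t$. We have $|\xi_t|\le|\epsilon_t|\le2B$ and
\[
\E_{t-1}\xi_t=\Delta_t\epsilon_t\ge0,\qquad
\E_{t-1}\xi_t^2=\bigl(\nu(u_t)+\Delta_t^2\bigr)\epsilon_t^2 .
\]
Integrating \eqref{eq:sc} gives
\[
|\Delta_t|\ge\nu(u_t)\bigl(1-e^{-|\epsilon_t|}\bigr)\ge\frac{\nu(u_t)|\epsilon_t|}{1+|\epsilon_t|}.
\]
Hence $\nu(u_t)\epsilon_t^2\le(1+2B)\Delta_t\epsilon_t$. Since $|\Delta_t|\le1$, also $\Delta_t^2\epsilon_t^2\le2B\Delta_t\epsilon_t$. Together these give $\E_{t-1}\xi_t^2\le5B\,\E_{t-1}\xi_t$. Consequently,
\[
\E_{t-1}Z_t\le-\E_{t-1}\xi_t^2,\qquad\text{while}\qquad|Z_t|\le12B|\xi_t|\le24B^2 .
\]
Let $\lambda=1/(144B^2)$. As $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_{t-1}e^{\lambda Z_t}\le1-\lambda\E_{t-1}\xi_t^2+144B^2\lambda^2\E_{t-1}\xi_t^2=1 .
\]
By Ville's inequality, with probability at least $1-e^{-\ell}$, every partial sum of the $Z_t$ is at most $144B^2\ell$. Summing \eqref{eq:ons} then yields
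\[
\norm{\hat\theta_t-\theta_\star}_{H_t}^2\le B^2+144B^2\ell+25B^2d\ell\le\beta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Multiplicative comparison]\label{lem:compare}
Let $(A_t)_{t\le n}$ be adapted, with values in $[0,1]$. Each of the inequalities
\[
\sum_{t=1}^n\E_{t-1}A_t\le2\sum_{t=1}^nA_t+2\ell,\qquad
\sum_{t=1}^nA_t\le2\sum_{t=1}^n\E_{t-1}A_t+\ell
\]
holds with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
On $[0,1]$, we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Thus $\exp\sum_{i\le t}(\E_{i-1}A_i/2-A_i)$ and $\exp\sum_{i\le t}(A_i-2\E_{i-1}A_i)$ are supermartingales, and Ville's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Part (a) is Lemma~\ref{lem:ellipsoid}.

For (b), take $A_t=g_t^2s_t^2\in[0,1]$. By the matrix determinant lemma and \eqref{eq:logdet},
\[
\sum_{t=1}^nA_t\le2\sum_{t=1}^n\log(1+A_t)=2\log\det H_n\le2d\ell .
\]
Since $\E_{t-1}A_t\ge\nu(u_t)s_t^2$, the first inequality of Lemma~\ref{lem:compare} gives $\sum_t\nu(u_t)s_t^2\le4d\ell+2\ell\le6d\ell$.

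For (c), note that (b) implies $\sum_{t\text{ wide}}\nu(u_t)\le6d\ell\beta^2$. Fix a depth $W$, and let $A_t$ indicate that round $t$ is a miss with $u_t>-W-1$. Both $u_t$ and whether the round is wide are determined before $Y_t$ is drawn. When $u_t>-W-1$,
\[
1-\mu(u_t)=(1+e^{-u_t})\nu(u_t)\le4e^W\nu(u_t).
\]
The second inequality of Lemma~\ref{lem:compare} therefore gives $\sum_tA_t\le48d\ell\beta^2e^W+\ell\le49d\ell\beta^2e^W$.

For (d), apply the first inequality of Lemma~\ref{lem:compare} to the indicator that round $t$ is a miss of level $j$.

We have used $2+(B+1)+(2B+1)\le7B$ events, each failing with probability at most $e^{-\ell}$. Their intersection $\cE$ has probability at least $1-7Be^{-\ell}\ge1-\delta$.
\end{proof}

\end{document}
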